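# Sharp bounds and optimal inference for causal effects with multiple causes and an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments share a Gaussian latent confounder and the outcome is binary, the amount of confounding is known to be identifiable if the link function is specified and is not the probit. We ask what the data say about confounding when no link is specified. We show that the identified set is governed by the largest Gaussian component of the observed regression curve. We then construct confidence sets that are valid for all links, and determine how fast they, or any competitor, can approach the identified set. For logit and robit links the rate is $(\log n)^{-1/2}$. The optimal constant is explicit, and is proportional to the distance from the real line to the nearest complex singularity of the link. In particular, a logistic regression curve certifies the absence of confounding, but only to within $2\pi(\log n)^{-1/2}$ on the logit scale. With many equally informative causes, excluding a confounder of fixed strength requires exponentially many observations. The probit link, for which identification fails, allows a nearly parametric rate.

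## 1 Introduction

An association in observational data can always be blamed on a confounder that was not recorded. The standard remedies bring in outside information, such as an instrument (Angrist et al., 1996), a negative control (Miao et al., 2018) or a limit on the strength of confounding (Cornfield et al., 1959).

Wang and Blei (2019) proposed to use instead the dependence among treatments that share a confounder. D'Amour (2019) showed that this dependence alone does not identify causal effects. Later work has added auxiliary variables or null treatments (Miao et al., 2023), or has derived bounds under a Gaussian copula (Zheng et al., 2021). Kong et al. (2022) found another route for binary outcomes. In a Gaussian factor model, the confounder blurs the link function by a Gaussian kernel. If the link is known, nondegenerate and not the probit, the amount of blur can be read from the observed regression curve. A sign restriction then identifies the effects.

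Links are usually chosen for convenience, and even the logit and probit are hard to tell apart (Chambers and Cox, 1967). In this paper, we ask how much of the blur can be detected without knowing the link, and from how many observations. We first show that, for the usual non-probit links, the quantity identified by Kong et al. (2022) survives as a sharp upper bound on confounding. We then give a confidence procedure that is valid for every link. Whenever confounding is present, its upper bound is optimal up to a polylogarithmic factor in the sample size. Our main result gives the exact first-order limit of all valid procedures for a class of links that includes the logit and robit, and shows that our procedure attains it.

The closest statistical work concerns deconvolution with an unknown noise level. Identification through the absence of a Gaussian component goes back to Reiersøl (1950); see also Schwarz and Van Bellegem (2010). Our procedure adapts the neighbourhood method of Donoho (1988). Matias (2002) found logarithmic rates for the problem with unknown noise variance. Butucea and Matias (2005) obtained exact minimax constants over classes defined by a lower bound on a characteristic function, and their frequency cut-off argument guides ours. Kim and Sen (2026) recently obtained the order of the error of Donoho's method for the largest Gaussian component, under compact support or polynomial Fourier decay.

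Those results concern a directly observed convolution with a positive noise level. We observe binary responses at a Gaussian index with unknown coefficients, which changes the constant. Our lower bounds hold at the given link, such as the logistic itself, rather than at the worst member of a class. They also cover the boundary case of no confounding, which has a constant of its own.

## 2 Framework

Let $A\in\mathbb R^p$ be a vector of treatments, $Y$ a binary outcome, and $Y(a)$ the potential outcome, with $Y=Y(A)$. We observe $n$ independent copies of $(A,Y)$. The target is $\mu(a)=E\{Y(a)\}$. The confounder $U$ is unobserved and has known dimension $k$.

**Assumption 1** (Latent ignorability). $A\perp\!\!\!\perp Y(a)\mid U$ for every $a$.

The treatment and outcome models are
$$A=\Theta U+\epsilon_A,\qquad U\sim\mathcal N_k(0,I),\qquad \epsilon_A\sim \mathcal N_p(0,D),\tag{1}$$
$$\mathrm{pr}\{Y(a)=1\mid U\}=G(\beta^\top a+\gamma^\top U).\tag{2}$$
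Here $\epsilon_A$ is independent of $U$, and $D$ is diagonal and positive definite. The link $G$ is an arbitrary distribution function, which absorbs the intercept. Kong et al. (2022) take $k=1$ and a known link.

Let $N$ be a standard normal variable with density $\varphi$, and write $S_\delta f(x)=E\{f(x+\delta^{1/2}N)\}$. Put
$$\Sigma=\Theta\Theta^\top+D,\qquad B=\Theta^\top\Sigma^{-1},\qquad \Omega=I-B\Theta .$$
Then $U\mid A\sim \mathcal N_k(BA,\Omega)$, and $\Omega$ is positive definite. As in Kong et al. (2022), it follows that
$$\mathrm{pr}(Y=1\mid A)=H(c^\top A),\qquad c=\beta+B^\top\gamma,\quad H=S_{\sigma^2}G,\quad \sigma^2=\gamma^\top\Omega\gamma .\tag{3}$$
We call $H$ the observed curve. The number $\sigma$ measures the amount of confounding. Writing $U=BA+(U-BA)$ in (2) gives $\mu(a)=\mu(a;\gamma)$, where
$$\mu(a;\gamma')=E\big[H\{c^\top a+\gamma'^\top B(A-a)\}\big].\tag{4}$$

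We assume that $\mathrm{pr}(Y=1\mid A)$ is not constant, that is, $c\ne0$. Since the link is unknown, we may fix the scale by $c^\top\Sigma c=1$. Let $\mathcal M$ be the set of all such models $M=(\Theta,D,\beta,\gamma,G)$, and let $P_M$ be the law of $(A,Y)$ under $M$. Tildes and primes mark quantities that belong to other models.

On this scale the logit link is $G(x)=\mathrm{expit}(\alpha+sx)$, where $s$ is the standard deviation of the linear predictor. The amount of confounding on the logit scale is $s\sigma$.

## 3 Identification with an unknown link

The largest Gaussian component of a distribution function $F$ is
$$\tau(F)=\sup\{v\ge0: F=S_{v^2}F_0\text{ for some distribution function }F_0\}.$$
Write $\tau=\tau(H)$, and let $\mathcal I(a,v)=\{\mu(a;\gamma'):\gamma'^\top\Omega\gamma'\le v^2\}$.

**Theorem 1.** *Suppose that Assumption 1, models (1) and (2), and the following condition hold:*

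- *(A1) after any one row of $\Theta$ is deleted, there remain two disjoint submatrices of rank $k$.*

*Then the functions $\mu(\cdot)$ compatible with the observed law are exactly the functions $\mu(\cdot\,;\gamma')$ with $\gamma'^\top\Omega\gamma'\le\tau^2$. In particular, the identified set for $\mu(a)$ is $\mathcal I(a,\tau)$, and $\mu(\cdot)$ is identifiable if and only if $\tau=0$. Moreover, $\tau^2=\sigma^2+\tau(G)^2$.*

Condition (A1) is that of Anderson and Rubin (1956). For $k=1$ it asks for three nonzero loadings.

The logit, robit and complementary log-log links have $\tau(G)=0$, because their characteristic functions decay only exponentially. For these links $\tau=\sigma$, so the amount of confounding identified under a known link is the largest amount that any link allows. If the observed curve is itself logistic, then $\tau=0$ and there can be no confounding. For a probit curve, $\tau^2$ is the whole variance of $H$, and we recover the ellipsoid that Zheng et al. (2021) found for linear Gaussian outcomes.

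## 4 Inference with an unknown link

Fix $\zeta\in(0,1)$. We call an upper confidence bound for $\sigma$, or a confidence set for $\mu(a)$, *honest* if its coverage is at least $1-\zeta$ under every $M\in\mathcal M$. There is no useful lower bound for $\sigma$, since $\gamma=0$ is always compatible with the data.

Let $\mathcal W$ be the class of sets $\{(a,y):v^\top a\in I,\ y=j\}$, where $v\in\mathbb R^p$, $I$ is a bounded or unbounded interval, and $j\in\{0,1\}$. Define
$$\rho(P,P')=\sup_{W\in\mathcal W}\big|P(W)^{1/2}-P'(W)^{1/2}\big|,\qquad 
\kappa_n=2\Big\{\frac{(2p+2)\log(2n+1)+\log(16n/\zeta)}{n}\Big\}^{1/2}.$$

**Step 1.** Let $\mathcal M_n=\{\tilde M\in\mathcal M:\rho(P_{\tilde M},\mathbb P_n)\le\kappa_n\}$, where $\mathbb P_n$ is the empirical law.

**Step 2.** Report $\hat\sigma_n=\sup\{\tilde\sigma:\tilde M\in\mathcal M_n\}$ and $\mathcal C_n(a)=\{\tilde\mu(a):\tilde M\in\mathcal M_n\}$.

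Our first result on this procedure allows any link. It uses the deterministic benchmark $\sigma_n^+=\sup\{\tilde\sigma:\rho(P_{\tilde M},P_M)\le2\kappa_n\}$.

**Theorem 2.** *Let $M\in\mathcal M$, and in (b)–(d) assume (A1).*

*(a) For every $n$, with probability at least $1-\zeta/n$, we have $\tau\le\hat\sigma_n\le\sigma_n^+$ and $\mathcal I(a,\tau)\subset\mathcal C_n(a)$ for all $a$. In particular, the procedure is honest.*

*(b) $\hat\sigma_n\to\tau$ in probability. If $H$ is Lipschitz, then $\mathcal C_n(a)\to\mathcal I(a,\tau)$ in Hausdorff distance, in probability.*

*(c) If $\tau>0$, every honest upper bound computed from $\lfloor n/(\log n)^5\rfloor$ observations is at least $\sigma_n^+$ with probability at least $1-\zeta-o(1)$.*

*(d) If $H$ is a nondegenerate normal distribution function, then $\hat\sigma_n-\tau=O_p\{(\log n/n)^{1/2}\}$.*

Our main result gives the exact rate for analytic links. Put
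$$\Gamma(0)=2,\qquad \Gamma(\sigma)=(b\coth b)^{1/2}\quad\text{with}\quad\sinh b=\sigma/\sqrt2\quad(\sigma>0).$$

**Theorem 3.** *Assume (A1), and suppose that the following conditions hold for some $d\in(0,\infty)$:*

- *(B1) $G$ has a positive density $g$, and $\log g$ is Lipschitz. The density extends holomorphically to $|\mathrm{Im}\,z|<d$, and $|g(x+iy)|/g(x)$ is bounded on every narrower strip.*
- *(B2) For some $x_0$ and every $m>0$,*
$$\liminf_{t\to\infty}\ t^{-1}\log\Big|\int G(x_0+u)\,e^{itu-u^2/(2m^2)}\,du\Big|\ge-d .$$

*Let $r_n=d\,\Gamma(\sigma)(\log n)^{-1/2}$. Then $\tau=\sigma$, and the following statements hold.*

*(a) $(\hat\sigma_n-\sigma)/r_n\to1$ in probability. The Hausdorff distance between $\mathcal C_n(a)$ and $\mathcal I(a,\sigma+r_n)$ is $o_p(r_n)$.*

*(b) Let $\eta>0$. Every honest upper bound is at least $\sigma+(1-\eta)r_n$ with probability at least $1-\zeta-o(1)$. For each endpoint of $\mathcal I(a,\sigma+r_n)$, every honest confidence set for $\mu(a)$ comes within $\eta r_n$ of that endpoint with probability at least $1-\zeta-o(1)$.*

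Condition (B1) says that the link is regular in a strip of half-width $d$. Condition (B2) is a quantitative way of saying that the strip cannot be widened. We verify in the Appendix that both hold for the logit link with $d=\pi/s$, and for the robit link with $\nu$ degrees of freedom (Liu, 2004) with $d=\nu^{1/2}/s$. The procedure does not need to know $d$.

**Corollary 1.** *Let $k=1$ and $\gamma=0$, and let $\mathrm{pr}(Y=1\mid A=a)=\mu_0(a)=\mathrm{expit}(\alpha+sc^\top a)$, with $\alpha$ and $s$ fixed.*

*(a) Under (A1), $s\hat\sigma_n(\log n)^{1/2}\to2\pi$ in probability. Up to $o_p\{(\log n)^{-1/2}\}$, the endpoints of $\mathcal C_n(a)$ are*
$$\mu_0(a)\pm\frac{2\pi}{(\log n)^{1/2}}\ \mu_0(a)\{1-\mu_0(a)\}\ \frac{|E(U\mid A=a)|}{\mathrm{var}(U\mid A)^{1/2}} .$$

*(b) Let $p,\Theta,D$ and $c$ depend on $n$ in any way, and put $\Lambda_n=1+\sum_j\Theta_j^2/D_{jj}$. Fix $\gamma_0>0$, and suppose that*
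$$\limsup_{n\to\infty}\ (\log n)/\Lambda_n<4\pi^2/\gamma_0^2 .$$
*Then there are models with the same treatment law in which*
$$\mathrm{logit}\ \mathrm{pr}\{Y(a)=1\mid U=u\}=\alpha+\beta_n^\top a+\gamma_0u+o(1)$$
*uniformly in $(a,u)$, and under which the law of the sample is at total variation distance $o(1)$ from its true law.*

With equally informative causes, $\Lambda_n$ grows linearly in $p$. Part (b) then shows that exponentially many observations are needed to exclude a confounder with a fixed odds ratio.

We now outline the proof of Theorem 3, which has three steps. In the first step, we remove the factor model and the index coefficients, at a cost of order $\kappa_n$. What remains is a problem about curves, with discrepancy
$$\rho_1(H,\tilde H)=\sup_I\ \max\Big\{\Big|\Big(\int_IH\varphi\Big)^{1/2}-\Big(\int_I\tilde H\varphi\Big)^{1/2}\Big|,\ \Big|\Big(\int_I(1-H)\varphi\Big)^{1/2}-\Big(\int_I(1-\tilde H)\varphi\Big)^{1/2}\Big|\Big\},$$
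where $I$ ranges over intervals.

In the second step, we compare amplitudes. At frequency $t$ the link has amplitude about $e^{-dt}$, whereas an additional Gaussian component of variance $\delta$ allows at most about $e^{-\delta t^2/2}$. So $\delta$ is excluded once the data resolve a frequency above $2d/\delta$. The highest resolved frequency is $(\log n)/(2d)$ if $\sigma=0$, and $\{\log n/(\sigma^2b\coth b)\}^{1/2}$ if $\sigma>0$.

In the third step, we show that no other feature of the curve does better. We deconvolve the link up to that frequency, and prove that the result can be made a distribution function that the data cannot reject. The last two steps form the following quantitative counterpart of Lemma 1 of Kong et al. (2022).

**Lemma 1.** *Assume (B1) and (B2). Let $H=S_{\sigma^2}G$ and $\eta\in(0,1)$, and put $L=2\log(1/\varepsilon)$ and $r=d\,\Gamma(\sigma)L^{-1/2}$. The following statements hold for all small $\varepsilon>0$.*

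*(I) Every distribution function $\tilde H$ with $\rho_1(H,\tilde H)\le\varepsilon$ has $\tau(\tilde H)\le\sigma+(1+\eta)r$.*

*(II) There are $v\in[\sigma+(1-\eta)r,\ \sigma+r]$ and a distribution function $\tilde G$ with density $\tilde g$ such that, with $\tilde H=S_{v^2}\tilde G$ and as $\varepsilon\to0$,*
$$\sup_x\Big|\frac{\tilde g(x)}{g(x)}-1\Big|\to0,\qquad \int\frac{(\tilde H-H)^2}{H(1-H)}\,\varphi=o(\varepsilon^2).$$

**Remark 1.** The least favourable link in (II) has vanishing relative error. The lower bound for $\sigma$ in Theorem 3(b) therefore persists if the analyst knows $\Theta$, $D$ and $c$, and knows the density of the link to within any fixed percentage.

**Remark 2.** The factor $b\coth b$ exceeds one. It arises because a Gaussian index explores only part of the curve. Since $\Gamma(\sigma)\to1$ as $\sigma\downarrow0$ while $\Gamma(0)=2$, the limit in Theorem 3 is a pointwise statement in $\sigma$.

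## 5 Discussion

The dichotomy of Kong et al. (2022) takes a different form when the link is unknown. For a probit curve, the bound on confounding is as wide as the variance of the curve allows, but it is learned at a nearly parametric rate. For logit and robit links, the bound equals the true amount of confounding, but it is learned only logarithmically. Any faster precision obtained from a likelihood with one of these links therefore rests on the specification of the link.

Our results rely on the Gaussian factor model and on the linear index in (2), and we have not treated measured covariates. The procedure establishes what is attainable; we do not give an algorithm for computing it. The complementary log-log link is covered by Theorems 1 and 2 but violates (B1), and we have not determined its exact rate.

## Appendix

### Preliminaries

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the true model and on $a$, $\eta$ and $\zeta$, but not on $n$, $\varepsilon$, $t$ or the competing model. Probabilities of events involving $\mathcal M_n$ are inner probabilities where necessary.

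*Gaussian components.* Let $\phi_F$ be the characteristic function of $F$. If $F=S_{v^2}F_0$, then $|\phi_F(t)|\le e^{-v^2t^2/2}$, so $\tau(F)$ is finite. Suppose that $F_j=S_{v_j^2}F_{0j}$ converges weakly to $F$ and that $v_j\to v$. Then $\phi_F(t)e^{v^2t^2/2}$ is a continuous limit of characteristic functions, and so is a characteristic function. Hence the supremum defining $\tau(F)$ is attained, and $\tau(\cdot)$ is upper semicontinuous.

*Competing models.* Let $\tilde H$ be a distribution function, and let $\sigma'^2=\gamma'^\top\Omega\gamma'\le\tau(\tilde H)^2$. Write $\tilde H=S_{\sigma'^2}G'$, and define
$$M(\tilde H,\gamma')=(\Theta,\ D,\ c-B^\top\gamma',\ \gamma',\ G')\in\mathcal M .$$
This model has index $c$ and observed curve $\tilde H$. Its observed law does not depend on $\gamma'$.

**Lemma 2.** *Assume (A1), and let $\rho(P_{\tilde M},P_M)\le\varepsilon$ with $\varepsilon\ge0$ small. The following hold after a rotation of the confounder of $\tilde M$, which is not needed if $\tilde\Theta=\Theta$.*

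*(i) $(\tilde\Sigma,\tilde\Theta,\tilde c)$ is within $C\varepsilon$ of $(\Sigma,\Theta,c)$, and $|\int_I(\tilde H-H)\varphi|\le C\varepsilon^{1/2}$ for every interval $I$.*

*(ii) $\tilde\sigma\le\tau+o(1)$ as $\varepsilon\to0$, uniformly in $\tilde M$.*

*(iii) If $H$ is Lipschitz, then $\tilde\mu(a)$ is within $C\varepsilon^{1/C}$ of $\mu(a;\tilde\gamma)$ and of $\mathcal I(a,\tilde\sigma)$.*

*(iv) If $\tau>0$ or (B1) holds, then $\rho_1(H,\tilde H)\le C\varepsilon$.*

*Proof.* For $W\in\mathcal W$ we have
$$|P_{\tilde M}(W)-P_M(W)|\le\varepsilon\{P_{\tilde M}(W)^{1/2}+P_M(W)^{1/2}\}.\tag{5}$$
Applying this to the events $A^{(i)}+A^{(j)}>1$, for each value of $Y$, gives $\tilde\Sigma=\Sigma+O(\varepsilon)$.

By (A1), for each $j$ there are disjoint index sets $I_1,I_2$ of size $k$, not containing $j$, such that $\Sigma_{I_1I_2}=\Theta_{I_1}\Theta_{I_2}^\top$ is invertible. Then
$$D_{jj}=\Sigma_{jj}-\Sigma_{jI_2}\Sigma_{I_1I_2}^{-1}\Sigma_{I_1j}.$$
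The same formula holds in $\tilde M$, so $\tilde\Theta\tilde\Theta^\top=\Theta\Theta^\top+O(\varepsilon)$. The matrix $V=\Theta_{I_1}^\top(\Theta_{I_1}\Theta_{I_1}^\top)^{-1/2}$ is orthogonal, and $\Theta V$ is a smooth function of $\Theta\Theta^\top$. Hence $\tilde\Theta\tilde VV^\top=\Theta+O(\varepsilon)$.

Following Brillinger (1982), note that $E(YA)=E\{NH(N)\}\Sigma c$, where $E\{NH(N)\}>0$. Integrating (5) over the tails of each $A^{(j)}$ shows that $E(YA)$ differs by $O(\varepsilon)$ between the two models. The normalization then gives $\tilde c=c+O(\varepsilon)$. Under $P_M$, the events $c^\top A\in I$ and $\tilde c^\top A\in I$ therefore differ with probability at most $C\varepsilon^{1/2}$. Applying (5) to $\{\tilde c^\top A\in I,\ Y=1\}$ completes (i).

By (i) and monotonicity, $\tilde H\to H$ weakly along any sequence with $\varepsilon\to0$. Since $\tilde\sigma\le\tau(\tilde H)$, upper semicontinuity gives (ii). In particular, $\tilde\gamma$ is bounded.

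For (iii), let $e=|\tilde H(x)-H(x)|$. On an interval of length $e/C\le1$ adjacent to $x$, the difference $\tilde H-H$ keeps its sign and has modulus at least $e/2$. By (i), $e^2\varphi(|x|+1)\le C\varepsilon^{1/2}$. Thus $e\le C\varepsilon^{1/8}$ whenever $4x^2\le\log(1/\varepsilon)$.

The argument of $\tilde H$ in formula (4) for $\tilde\mu(a)$ is normal with bounded mean and variance. We may therefore replace $\tilde H$ by $H$ at a cost of $C\varepsilon^{1/C}$, and then replace the other parameters at a cost of $C\varepsilon$. Since $\tilde\gamma^\top\Omega\tilde\gamma=\tilde\sigma^2\{1+O(\varepsilon)\}$ and $\mu(a;\cdot)$ is Lipschitz, (iii) follows.

For (iv), we first check that $H^{1/2}$ and $(1-H)^{1/2}$ are Lipschitz. If $H=S_{\tau^2}F$ with $\tau>0$, then $H'(x)=E\{NF(x+\tau N)\}/\tau\le H(x)^{1/2}/\tau$, and similarly for $1-H$. Under (B1), $g\le C\min(G,1-G)$, so $H'\le C\min(H,1-H)$.

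Let $P^*$ be the law with $A\sim\mathcal N_p(0,\tilde\Sigma)$ and $\mathrm{pr}(Y=1\mid A)=H(\tilde c^\top A)$. By (i), the $L^2$ distance between the root densities of $P^*$ and $P_M$ is at most $C\varepsilon$. This Hellinger distance dominates $\rho$, so $\rho(P^*,P_{\tilde M})\le C\varepsilon$. Taking $v=\tilde c$ in $\mathcal W$ gives (iv). $\square$

*A testing inequality.* Suppose that $\rho_1(H,\tilde H)\le\varepsilon$. For $x\ge0$, the integrals of $(\tilde H-H)\varphi$ over $(x,\infty)$ and $(-\infty,-x)$ are at most $2\varepsilon e^{-x^2/4}$ in modulus. Integrating by parts on each half-line gives, for every Schwartz function $u$,
$$\Big|\int(\tilde H-H)e^{-x^2/4}u\,dx\Big|\le C\varepsilon\int(|u'|+|xu|)\,dx.\tag{6}$$

*Hermite functions.* The orthonormal Hermite functions $\psi_j$ have generating function
$$\sum_{j\ge0}\psi_j(x)\,z^j/(j!)^{1/2}=\pi^{-1/4}\exp(-x^2/2+\sqrt2\,zx-z^2/2).$$
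With $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, we have $\hat\psi_j=(2\pi)^{1/2}(-i)^j\psi_j$. The three-term recurrences show that the $L^1$ and $L^2$ norms of $\psi_j$, $\psi_j'$ and $x\psi_j$ are at most $C(j+1)$. Mehler's formula states that, for $\lambda>0$,
$$\sum_je^{-2\lambda j}|\psi_j(x+iy)|^2=\{\pi(1-e^{-4\lambda})\}^{-1/2}\exp(-x^2\tanh\lambda+y^2\coth\lambda).$$
Consequently,
$$|\psi_j(x+iy)|\le C_\lambda\exp\{\lambda j-(x^2\tanh\lambda-y^2\coth\lambda)/2\}.\tag{7}$$

For $v>0$, define $b$, $\ell$ and $\ell_1$ by
$$\sinh b=v/\sqrt2,\qquad \ell^2=v^2\coth b,\qquad \ell_1^{-2}=1/2+(\ell^2+v^2)^{-1}.$$
Let $e_j(x)=\ell^{-1/2}\psi_j(x/\ell)$ and $f_j(x)=\ell_1^{-1/2}\psi_j(x/\ell_1)$. One checks that
$$\frac{\ell^2-v^2}{\ell^2+v^2}=e^{-2b},\qquad \frac{\ell}{\ell^2+v^2}=\frac{e^{-b}}{\ell_1}.$$
Completing the square then shows that $R\mapsto e^{-x^2/4}S_{v^2}R$ maps the generating function of the $e_j$ at $z$ to a constant $C_v>0$ times that of the $f_j$ at $e^{-b}z$. So it maps $e_j$ to $C_ve^{-bj}f_j$, and its adjoint maps $f_j$ to $C_ve^{-bj}e_j$. By Fubini's theorem, for every bounded $R$,
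$$\int e^{-x^2/4}(S_{v^2}R)f_j=C_ve^{-bj}\int Re_j.\tag{8}$$
If $\tilde H-H=S_{v^2}R$ and $\rho_1(H,\tilde H)\le\varepsilon$, then (6) and (8) give
$$\Big|\int Re_j\Big|\le C\varepsilon(j+1)e^{bj}.\tag{9}$$

### Proof of Theorem 1

Suppose that $P_{\tilde M}=P_M$. By Lemma 2(i) with $\varepsilon=0$, the two models have the same $\Sigma$, $c$ and $H$, and the same $\Theta$ after a rotation. Hence $\tilde\mu(\cdot)=\mu(\cdot\,;\tilde\gamma)$ and $\tilde\gamma^\top\Omega\tilde\gamma\le\tau^2$. Conversely, each $\gamma'$ in this ellipsoid is realized by $M(H,\gamma')$.

If $\tau=0$, the ellipsoid is a point. If $\tau>0$, take $\gamma'\ne0$ in it, so that $B^\top\gamma'\neq0$. Then
$$\mu(a;\pm\gamma')=(S_\delta H)(c^\top a\mp\gamma'^\top Ba),\qquad \delta=\mathrm{var}(\gamma'^\top BA)>0 .$$
Since $S_\delta H$ is strictly increasing, these two functions of $a$ differ.

Finally, dividing characteristic functions shows that $S_{\sigma^2}G=S_{\sigma^2+\delta}F$ if and only if $G=S_\delta F$. Thus $\tau^2=\sigma^2+\tau(G)^2$. $\square$

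### Proof of Theorem 2

(a) We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with shatter coefficient $\mathsf s(\cdot)$, with probability at least $1-u$, all its sets satisfy
$$P(W)-\mathbb P_n(W)\le2\big[P(W)\{\log\mathsf s(2n)+\log(4/u)\}/n\big]^{1/2}.$$
The same statement holds with $P$ and $\mathbb P_n$ exchanged.

A slab is the intersection of two half-spaces, so $\mathsf s(2n)\le2(2n+1)^{2p+2}$ for $\mathcal W$. Taking $u=\zeta/(2n)$ shows that $\rho(P_M,\mathbb P_n)\le\kappa_n$ with probability at least $1-\zeta/n$. On this event $\mathcal M_n$ contains every $M(H,\gamma')$, and each member of $\mathcal M_n$ satisfies $\rho(P_{\tilde M},P_M)\le2\kappa_n$.

(b) This follows from (a) and Lemma 2(ii)–(iii), because $v\mapsto\mathcal I(a,v)$ is Lipschitz in Hausdorff distance when $H$ is Lipschitz.

(c) Take $\tilde M$ with $\rho(P_{\tilde M},P_M)\le2\kappa_n$ and $\tilde\sigma\ge\tau$. By Lemma 2(iv), $\rho_1(H,\tilde H)\le\varepsilon=C\kappa_n$. Put $L=2\log(1/\varepsilon)$ and $\bar H=H+\tilde H$. Then $\bar H=S_{\tau^2}F$ with $0\le F\le2$.

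For $|u|\le L^{-1/2}$, splitting the following expectation at $|N|=3L^{1/2}$ gives
$$\bar H(x+u)=E\big\{F(x+\tau N)e^{uN/\tau-u^2/(2\tau^2)}\big\}\le C\bar H(x)+C\varepsilon^2 .$$
Fix $x$ with $|x|\le2L^{1/2}$ and $\bar H(x)\ge\varepsilon^2$. Let $f(z)=\int_x^z(\tilde H-H)\varphi$ and $\theta=\varepsilon\{\bar H(x)\varphi(x)\}^{1/2}$, so that $\theta\ge e^{-2L}/C$. By the last display and the definition of $\rho_1$, we have $|f|\le C\theta$ on $[x-L^{-1/2},x+L^{-1/2}]$.

The function $f$ is entire, and is bounded by $C$ on the unit disc about $x$. Its Taylor polynomial of degree $\lceil L\rceil$ at $x$ is therefore within $CL^{-L/2}\le\theta$ of $f$ on that interval. Bernstein's inequality for the derivative of a polynomial at the midpoint of an interval gives $|f'(x)|\le CL^{3/2}\theta$. In other words, $(\tilde H-H)^2\varphi/\bar H\le CL^3\varepsilon^2$ at $x$.

Now $(\tilde H^{1/2}-H^{1/2})^2\le(\tilde H-H)^2/\bar H\le\bar H$, and the remaining values of $x$ contribute at most $C\varepsilon^2$ to $\int\bar H\varphi$. Hence
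$$\int(\tilde H^{1/2}-H^{1/2})^2\varphi\le CL^{7/2}\varepsilon^2\le C(\log n)^{9/2}/n .$$
The same argument applies to $1-H$ and $1-\tilde H$.

Choose $\gamma'$ with $\sigma'=\tilde\sigma$. Samples of size $\lfloor n/(\log n)^5\rfloor$ from $M$ and from $M(\tilde H,\gamma')$ are then at total variation distance $o(1)$, uniformly in $\tilde M$. Under $M$, an honest bound is therefore at least $\tilde\sigma$ with probability at least $1-\zeta-o(1)$. Let $\tilde\sigma$ tend to $\sigma_n^+$.

(d) Write $H=S_{\tau^2}G_0$, where $G_0$ is the distribution function of a point mass at some $x_0$. Suppose that $\rho_1(H,\tilde H)\le\varepsilon$ and $\tilde H=S_{\tau^2+\delta}F$ with $\delta>0$. Apply (9) with $v=\tau$ and $R=S_\delta F-G_0$.

The derivatives of $\Psi_0=e^{-x^2/(2\ell^2)}$ and $\Psi_2=(x-x_0)^2\Psi_0$ lie in the span of $e_0,\dots,e_3$. Integration by parts therefore gives
$$\int S_\delta\Psi_0\,dF=\Psi_0(x_0)+O(\varepsilon),\qquad\int S_\delta\Psi_2\,dF=O(\varepsilon).$$
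The ratio $S_\delta\Psi_2/S_\delta\Psi_0$ is a second moment of a normal law with variance $\delta\ell^2/(\delta+\ell^2)$, so it is at least this variance. Hence $\delta\le C\varepsilon$. Part (a) and Lemma 2(iv) finish the proof. $\square$

### Proofs of Theorem 3 and Corollary 1

Lemma 1(I) with $\tilde H=H$ gives $\tau=\sigma$. Together with Lemma 2(iv), it also gives $\sigma_n^+\le\sigma+\{1+o(1)\}r_n$. By Theorem 2(a) and Lemma 2(iii), with probability tending to one, $\hat\sigma_n$ obeys the same bound and $\mathcal C_n(a)$ lies within $o(r_n)$ of $\mathcal I(a,\sigma+r_n)$.

For the converse, take $\tilde H$ and $v$ from Lemma 1(II) with $\varepsilon=n^{-1/2}$. The models $M(\tilde H,\gamma')$ with $\gamma'^\top\Omega\gamma'\le v^2$ share one observed law $P'$. Its chi-squared divergence from $P_M$ is $o(1/n)$. Thus $\rho(P',P_M)=o(n^{-1/2})$, and samples of size $n$ from the two laws are at total variation distance $o(1)$.

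By Lemma 2(iii), the mean potential outcome in $M(\tilde H,\gamma')$ is $\mu(a;\gamma')+o(r_n)$, uniformly in $\gamma'$. Every point of $\mathcal I(a,\sigma+r_n)$ is therefore within $C\eta r_n$ of one of these means, and one of these models has $\sigma'=v$.

Under $P'$, all these models belong to $\mathcal M_n$ with probability tending to one, and an honest procedure covers any given one of them with probability at least $1-\zeta$. Both statements transfer to $P_M$ with error $o(1)$. Since $\eta$ is arbitrary, Theorem 3 follows.

In Corollary 1, $r_n=2\pi/\{s(\log n)^{1/2}\}$. Part (a) follows from the expansion
$$\mu(a;\gamma')=H(c^\top a)-H'(c^\top a)\,\gamma'Ba+O(\gamma'^2).$$

For part (b), note that $\Omega=1/\Lambda_n$. The choice $\gamma'=\gamma_0/s$ thus gives $\sigma'\le(1-\eta)r_n$ for some $\eta>0$ and all large $n$. The chi-squared divergence above does not depend on the treatment model, so $M(\tilde H,\gamma')$ is indistinguishable from the truth. Its link has density $S_{v^2-\sigma'^2}\tilde g$. This equals $\{1+o(1)\}g$ uniformly, because $v\to0$ and $\log g$ is Lipschitz. Integrating over either tail gives the stated form of the logit. $\square$

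### Proof of Lemma 1

It suffices to prove the lemma for small $\eta$, with $\eta$ replaced by a fixed multiple of $\eta$ in the conclusions. When $\sigma>0$, we use the Hermite notation with $v=\sigma$. A Gaussian integral gives
$$S_\delta\big\{e^{itx-x^2/(2m^2)}\big\}=(1+\delta/m^2)^{-1/2}\exp\Big\{\frac{itx-x^2/(2m^2)-\delta t^2/2}{1+\delta/m^2}\Big\}.\tag{10}$$

*Proof of (I).* Let $w(x)=\exp\{it(x-x_0)-(x-x_0)^2/(2m^2)\}$ and $\delta=2(1+\eta)d/t$. Below we fix $m$ and choose $t\to\infty$ as a function of $\varepsilon$.

Suppose that $\tau(\tilde H)^2\ge\sigma^2+\delta$. Then $\tilde H=S_{\sigma^2+\delta}F$ for a distribution function $F$. Put $R=S_\delta F-G$, so that $|R|\le1$ and $\tilde H-H=S_{\sigma^2}R$. By (10),
$$\Big|\int w\,S_\delta F\Big|\le\|S_\delta w\|_1\le Ce^{-(1+\eta)dt}.$$
We show that $|\int wR|\le Cte^{-(1+\eta)dt}$. The two bounds together contradict (B2) for large $t$.

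If $\sigma=0$, take $m=1$ and $t=L/\{2(1+\eta)d\}$. Inequality (6) with $u=e^{x^2/4}w$ gives $|\int wR|\le Ct\varepsilon=Cte^{-(1+\eta)dt}$. We conclude that $\tau(\tilde H)<\delta^{1/2}=(1+\eta)r$.

If $\sigma>0$, take
$$m=\ell,\qquad t=\frac{(L/b)^{1/2}}{(1+\eta)\ell},\qquad K=(1+\eta)\ell^2t^2/2 .$$
The function $w$ is a multiple of the generating function of the $e_j$ at $z=(x_0/\ell+it\ell)/\sqrt2$. Hence $w=\sum_jw_je_j$, with convergence in $L^1$, and $|w_j|^2/\|w\|_2^2$ is the Poisson probability of $j$ with mean $|z|^2=\ell^2t^2/2+O(1)$.

For $j\le K$ we use (9). For $j>K$ we use $|\int Re_j|\le C(j+1)$ and the Chernoff bound for the Poisson tail. Since $bK=L/\{2(1+\eta)\}$ and $\varepsilon=e^{-L/2}$, we obtain
$$\Big|\int wR\Big|\le CK^2\varepsilon e^{bK}+Ce^{-t^2/C}\le Ce^{-t^2/C}.$$
This is smaller than required. We conclude that $\tau(\tilde H)-\sigma<\delta/(2\sigma)=(1+\eta)^2r$.

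*Proof of (II).* Let $t\to\infty$, and put $\delta=2(1-\eta)d/t$ and $y=(1-\eta/2)d$. Define the real, even kernel
$$J(u)=\frac1{2\pi}\int\vartheta(\xi)e^{i\xi u-u^2/2}d\xi,\qquad \vartheta(\xi)=\frac{1(|\xi|\le t)}{(1+\delta)^{1/2}}\exp\Big\{\frac{\delta\xi^2}{2(1+\delta)}\Big\}.$$
Let $J_1=S_\delta J$ and $t_1=t/(1+\delta)$, so that $t-t_1\le2d$. By (10),
$$J_1(u)=\frac1{2\pi}\int_{-t_1}^{t_1}e^{i\xi u-u^2/\{2(1+\delta)\}}d\xi,\qquad \hat J_1(\xi)=\mathrm{pr}\{|\xi+(1+\delta)^{-1/2}N|\le t_1\}.\tag{11}$$
In particular, $\int J=1-\varpi$ with $0\le\varpi\le Ce^{-t^2/4}$.

We first show that convolution with $J$ preserves the positivity of $g$. Let $V(x,\xi)=\int g(x-u)e^{i\xi u-u^2/2}du$. Move the contour to $\mathrm{Im}\,u=y\,\mathrm{sign}(\xi)$. Condition (B1) gives $|V(x,\xi)|\le Cg(x)e^{-y|\xi|}$. Fourier inversion gives $g(x)=(2\pi)^{-1}\int V(x,\xi)d\xi$. Therefore
$$\sup_x\Big|\frac{(g*J)(x)}{g(x)}-1\Big|\le C\int|\vartheta(\xi)-1|e^{-y|\xi|}d\xi\to0 .$$
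The limit follows by dominated convergence, since $\vartheta\to1$ pointwise and $\vartheta(\xi)\le e^{(1-\eta)d|\xi|}$.

Thus $G_1=G*J+\varpi G$ is a distribution function, and its density is $\{1+o(1)\}g$ uniformly. Put
$$R_1=S_\delta G_1-G=(G*J_1-G)+\varpi S_\delta G .$$
We shall also use the bound $H(1-H)\ge e^{-C|x|}/C$, which holds because $\log g$ is Lipschitz.

If $\sigma=0$, take $t=L/\{2(1-\eta)d\}$, $\tilde G=G_1$ and $v=\delta^{1/2}=(1-\eta)r$. By (B1), $G$ is holomorphic and bounded on $|\mathrm{Im}\,z|\le y$. The same contour shift and inversion, now applied to $G$ and (11), give
$$|G*J_1-G|\le C\int_{|\xi|>t_1}e^{-y|\xi|}d\xi\le Ce^{-yt}.$$
Hence $|\tilde H-H|=|R_1|\le Ce^{-yt}=o(\varepsilon)$ uniformly, which proves (II) in this case.

If $\sigma>0$, take
$$K=(1+\eta)L/(2b),\qquad t^2=(2+2\eta)K/\ell^2,\qquad v^2=\sigma^2+\delta .$$
Then $v-\sigma\sim r(1-\eta)/(1+\eta)$. We claim that, for some $\lambda_0>0$,
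$$\Big|\int R_1e_j\Big|\le Ce^{-4\lambda_0K}\qquad(j\le K).\tag{12}$$

The term involving $\varpi$ satisfies such a bound. The other term is at most
$$\|J_1*e_j-e_j\|_1\le C(\|h_j\|_2+\|h_j'\|_2),\qquad h_j=(\hat J_1-1)\hat e_j .$$
We split the norms into two ranges.

- On $\ell^2\xi^2\le(2+\eta)K$, we have $t_1-|\xi|\ge K^{1/2}/C$. By (11), both $\hat J_1-1$ and its derivative are at most $Ce^{-K/C}$ in modulus.
- On $\ell^2\xi^2>(2+\eta)K$, these two functions are bounded. Choose $\lambda>0$ with $\lambda<(1+\eta/2)\tanh\lambda$. Then (7) and Cauchy's estimate give $|\hat e_j(\xi)|+|\hat e_j'(\xi)|\le Ce^{-\xi^2/C}$.

This proves (12).

We now remove these coefficients exactly. Define a real function $Q$ by
$$\hat Q(\xi)=e^{\delta\xi^2/2}\sum_{j\le K}\Big(\int R_1e_j\Big)\hat e_j(\xi).$$
Let $C_0>0$ be a Lipschitz constant of $\log g$. Use (12), and (7) with $\lambda=\lambda_0$. Once $\delta$ is small enough, we obtain
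$$|\hat Q(\xi)|\le Ce^{-2\lambda_0K}e^{-(\mathrm{Re}\,\xi)^2/C}\qquad(|\mathrm{Im}\,\xi|\le C_0).$$
Shifting the contour in the inversion formula gives $|Q(x)|+|Q'(x)|\le Ce^{-2\lambda_0K}e^{-C_0|x|}$. Hence $\tilde G=G_1-Q$ is a distribution function, and its density is still $\{1+o(1)\}g$ uniformly.

The function $R=S_\delta\tilde G-G=R_1-S_\delta Q$ is bounded by one, and $\int Re_j=0$ for $j\le K$. Since $\tilde H-H=S_{\sigma^2}R$, (8) and Parseval's identity give
$$\int(\tilde H-H)^2\varphi\le C\sum_{j>K}(j+1)^2e^{-2bj}\le CL^2\varepsilon^{2+2\eta}.$$
On $|x|\le2L^{1/2}$, the weight $1/\{H(1-H)\}$ is at most $Ce^{CL^{1/2}}$. The remaining range contributes at most $C\int_{|x|>2L^{1/2}}e^{C|x|}\varphi=o(\varepsilon^2)$. This proves (II). $\square$

### Verification of (B1) and (B2)

An affine change of argument with slope $s$ divides $d$ by $s$, so it suffices to treat the standard laws. Both have Lipschitz log densities. For the logistic law and $|y|<\pi$,
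$$|g(x+iy)|\le g(x)/\cos^2(y/2).$$
For the $t_\nu$ law and $|y|<\nu^{1/2}$,
$$\mathrm{Re}\{\nu+(x+iy)^2\}\ge(1-y^2/\nu)(\nu+x^2).$$
This gives (B1), with $d=\pi$ and $d=\nu^{1/2}$ respectively.

The logistic characteristic function is $\pi\xi/\sinh(\pi\xi)$. For $\xi>0$, that of the $t_\nu$ law is a positive multiple of $\xi^{\nu/2}K_{\nu/2}(\nu^{1/2}\xi)$, where $K_{\nu/2}$ is the modified Bessel function. In both cases $\phi_G>0$ and $\log\phi_G(\xi)\sim-d\xi$ as $\xi\to\infty$.

Take $x_0=0$. Since $G(u)-1/2=\pi^{-1}\int_0^\infty\phi_G(\xi)\xi^{-1}\sin(\xi u)\,d\xi$, the imaginary part of the integral in (B2) equals
$$\frac{m}{(2\pi)^{1/2}}\int_0^\infty\frac{\phi_G(\xi)}{\xi}\big\{e^{-m^2(t-\xi)^2/2}-e^{-m^2(t+\xi)^2/2}\big\}d\xi .$$
The integrand is positive, and restricting it to $[t,t+1]$ gives (B2). $\square$
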